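# Splitting and Joining Learning-Augmented Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning-augmented search tree* keeps a key of predicted frequency $f$ at depth about $\log 1/f$ (consistency) and keeps all $n$ keys at depth about $\log n$ (robustness). For a fixed set of keys, the thresholding scheme of Goyal, Sridhar, and Zheng gives both at the price of one extra level. We ask what the price becomes when dictionaries can be *split* and *joined*, so that a single operation changes $n$ and every frequency.

We determine this price up to a constant factor. With $N$ keys in total, a strongly history independent tree with $1.272h+2$ extra levels supports split and join in $O(h^2N^{1/h})$ expected time. Any binary search tree with $h-3$ extra levels needs $\Omega(N^{1/h}/h^7)$ amortized pointer changes per operation, even if it is randomized and not history independent. Polylogarithmic time therefore costs $\Theta(\log N/\log\log N)$ extra levels, although either guarantee alone costs at most two. If a constant factor in depth is acceptable, we obtain strong history independence with $O(\log n)$ expected time per operation, for arbitrary predictions.

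## 1 Introduction

Ordered dictionaries are often cut apart and concatenated. A database does this when it moves a key range between shards, and link-cut trees [20] do it to the search trees that represent their paths. Balanced trees support both operations in $O(\log n)$ time. Biased trees [3, 19] support them while keeping each key of weight $w$ at depth $O(1+\log W/w)$, where $W$ is the total weight. However, their heights and running times depend on the weights and can be linear in $n$.

Learning-augmented dictionaries, introduced by Lin *et al.* [16], take their weights from a predictor that may be wrong. Later work [8, 21] asks for *consistency*, the biased depth bound, together with *robustness*, a logarithmic depth bound that holds regardless of the predictions. Goyal, Sridhar, and Zheng [14] added *history independence* [15, 18], which keeps a memory dump from revealing past operations. They gave two general techniques. *Thresholding* replaces each frequency $f$ by $\max\{f/2,1/(2n)\}$. *Pairing* keeps a biased tree and a balanced tree side by side.

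Robustness has so far looked almost free. Thresholding followed by the weighted-median construction [17] gives depth at most $\min\{\log 1/f,\log n\}+1$. Golin *et al.* [13] maintain depth $\min\{\log 1/f,\log n\}+O(1)$ under insertions and unit weight changes. See also [2] for static trees that serve several frequency vectors at once. None of these works supports split or join. Goyal *et al.* suggest link-cut trees as a possible use of thresholding, and this raises a question that appears not to have been asked: *is robustness still almost free when dictionaries are split and joined?*

In this work, we show that it is not, and we find its price. We first introduce *nested thresholding*, which thresholds at $h$ scales. It takes $O(h^2N^{1/h})$ time per operation and loses about $1.272$ levels per scale (Theorem 3.3). Our main result is that every binary search tree must lose about one level per scale (Theorem 4.1). Thus the additive constant of [13] requires polynomial time in this setting. The obstruction needs both guarantees and a single copy of each key: it disappears if either guarantee is dropped, or if keys may be replicated as in pairing.

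Our second technique, *lifting*, accepts a constant factor in depth. It gives a consistent, robust, and strongly history independent tree with $O(\log n)$-time split and join (Theorem 5.2). It needs no advance bound on $n$, $W$, or the ratio between weights. We know of no earlier biased search tree with such a time bound for arbitrary weights.

## 2 Learned Data Structures under Split and Join

We maintain a collection of disjoint dictionaries with at most $N\ge 2$ keys in total. Each key $x$ has a predicted weight $w(x)>0$. In a dictionary with $n$ keys and total weight $W$, its frequency is $f(x)=w(x)/W$. An operation creates or destroys a one-key dictionary, splits a dictionary at a given value, or joins two dictionaries of which one lies entirely before the other. An insertion, deletion, or weight change takes $O(1)$ such operations.

Each dictionary is a binary search tree with one node per key, and any auxiliary data is allowed. We write $d(x)$ for the depth of $x$, with the root at depth $0$. Logarithms are base 2.

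**Definition 2.1 (Overhead).** A structure has *overhead* $(a,b)$, where $a,b\geq0$ may depend on $N$, if after every operation every key satisfies
$$d(x)\le\min\{\log 1/f(x)+a,\ \log n+b\}.$$
Overhead $r$ means overhead $(r,r)$.

Operation sequences are fixed independently of the structure's random choices. Our constructions use a fully random hash function and unit-cost arithmetic, including rounding and finding the leading bit in which two numbers differ. Appendix A reviews history independence and covers memory allocation.

We first see why the techniques of [14] do not suffice. Take $n$ keys, where every $D$-th key has weight $1$ and the rest have weight $1/D$. After thresholding, the two kinds of keys differ in frequency by a factor of at least $D/2$. Now join one key of weight $n+1$. All the old keys fall to the threshold and become equal. Even after a common rescaling, $n/D$ keys must be reweighted.

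Pairing has no threshold to maintain, but it inherits the running time of its biased tree. With weights $2^{-1},2^{-2},\dots,2^{-n}$, a biased treap has linear expected height. Pairing also adds $\Theta(\log n)$ steps to the search for a rare key.

## 3 Nested Thresholding

We avoid mass reweighting by thresholding whole blocks of keys. A block that is too light is scaled up as a unit, which leaves almost all of its tree intact.

We describe trees through intervals, following Gilbert and Moore [12] and Mehlhorn [17]. Powers of two may have negative exponents. A *layout* of length $L$ partitions $(0,L]$ into intervals $I(x)$ of the form $(s,s']$, one per key, in key order. The *rank* of $x$ is the largest power of two that has a multiple in $I(x)$.

Between two odd multiples of $2^j$ lies an even one, so between two keys of equal rank lies a key of larger rank. The *tree of the layout* takes the unique key of largest rank as its root and recurses on both sides. Ranks at least double from child to parent and never exceed $L$. Hence, for every power of two $p$,
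$$|I(x)|\ge p\quad\Longrightarrow\quad d(x)\le\log(L/p).\tag{1}$$

Fix an integer $1\le h\le\log N$ and a real $c>0$. Let $k$ be the power of two in $[3h,6h)$, so that $(1+1/k)^{2h}\le e^{2/3}<2$. Put
$$\alpha_i=2\big((1+1/k)^2(1+2c)\big)^i,\qquad \beta_i=\big((1+1/k)^2(1+1/c)\big)^i.$$

As in a skip list, hash each key to an integer level that is at least $i$ with probability $N^{-i/h}$. A *$0$-block* is a single key. For $0<i<h$, the *$i$-blocks* of a dictionary are obtained by cutting it just before every key of level at least $i$. The whole dictionary is its only *$h$-block*. The *children* of an $i$-block are the $(i-1)$-blocks inside it.

Let $n_X$ and $W_X$ be the size and weight of a block $X$, and let $\hat w(x)$ be $w(x)$ rounded up to a power of two. Each block gets a layout of length $L_X$, a *threshold* $\tau_X$, and a *unit* $\sigma_X$. The last two are powers of two.

**Definition 3.1 (Nested Threshold Scheme).** A $0$-block $\{x\}$ has $L=\tau=\hat w(x)$ and $\sigma=L/k$. An $i$-block $X$ with $i\ge1$ is *assembled* as follows.

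1. Choose $\tau_X$ so that $\rho=\beta_{i-1}\tau_Xn_X/(\alpha_{i-1}W_X)$ lies in $[c,2c)$.
2. Stretch the layout of each child $Y$ by the factor $s_Y=\max\{1,\tau_X/\tau_Y\}$.
3. Place the stretched layouts from left to right, beginning at $0$. Start each child $Y$ at the first available multiple of $s_Y\sigma_Y$. Let $L'$ be the point where the last child ends.
4. Let $\sigma_X$ be the largest power of two that is at most $L'/k$. Round $L'$ up to a multiple $L_X$ of $\sigma_X$. Add each unused gap to the interval of the key preceding it.

In every block, $L_X/\sigma_X$ is an integer between $k$ and $2k$. Call a key *exposed* in $X$ if its rank there is at least $\sigma_X$. A block has at most $2k$ exposed keys, and its last key is one of them. Each block stores its parameters, its list of children, and its exposed keys together with their intervals and their child pointers in the block's tree.

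**Lemma 3.2.** *A block with $m$ children can be assembled in $O(km)$ time. Only keys exposed in a child have their pointers changed, and only such keys can be exposed in the new block.*

*Proof.* Consider a child $Y$ of $X$. The interval of an unexposed key of $Y$ contains no multiple of $\sigma_Y$ and receives no gap. It is stretched by $s_Y$ and translated by a multiple of $s_Y\sigma_Y$. Its rank is therefore multiplied by exactly $s_Y$ and stays below $s_Y\sigma_Y$.

Every exposed key of $Y$ has rank at least $s_Y\sigma_Y$ in $X$. So does the key just before $Y$ in $X$, if there is one, because its interval ends where $Y$ starts. Hence each maximal run of unexposed keys of $Y$ forms an entire subtree, of the same shape, in the trees of $Y$ and $X$.

It thus suffices to compute the new ranks of the at most $2km$ exposed keys, build their tree by the usual linear-time stack scan, and reattach the runs. Finally, $L'\ge s_YL_Y\ge ks_Y\sigma_Y$ gives $\sigma_X\ge s_Y\sigma_Y$, so unexposed keys stay unexposed. ∎

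**Theorem 3.3.** *There is a strongly history independent structure with $O(h^2N^{1/h})$ expected time per operation and overhead*
$$a=h\log(1+2c)+2,\qquad b=h\log(1+1/c)+1.$$
*The overhead holds for every outcome of the hash function. For $c=1/\sqrt2$, it is at most $1.272h+2$.*

*Proof.* We show by induction that every $i$-block $X$ and every $x\in X$ satisfy
$$|I(x)|\ge\max\{\hat w(x),\tau_X\},\qquad L_X\le\min\{\alpha_iW_X,\ \beta_i\tau_Xn_X\}.\tag{2}$$
Both hold for $i=0$. The first is preserved because $s_Y\ge1$ and $s_Y\tau_Y\ge\tau_X$.

For the second, $s_YL_Y$ is at most $\alpha_{i-1}W_Y$ when $s_Y=1$ and at most $\beta_{i-1}\tau_Xn_Y$ otherwise. Summing gives
$$\sum_Ys_YL_Y\le\alpha_{i-1}W_X+\beta_{i-1}\tau_Xn_X=(1+\rho)\,\alpha_{i-1}W_X=(1+1/\rho)\,\beta_{i-1}\tau_Xn_X.$$
Steps 3 and 4 each increase the length by a factor of at most $1+1/k$. Since $c\le\rho<2c$, this proves (2). Applying (1) to the $h$-block gives overhead $(\log\alpha_h,\log\beta_h)$, which is at most the stated bound.

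An operation changes $O(1)$ blocks per level, namely those at the point of the split or join. We find them by scanning child lists from the top, and we assemble their replacements from the bottom. By Lemma 3.2, higher levels never alter the unexposed keys of a block. An unchanged block can therefore be reused from its stored data.

Each changed block has $O(N^{1/h})$ children in expectation. For $i<h$, scan outward from the point of the operation: each key of level at least $i-1$ is an $i$-block boundary with probability $N^{-1/h}$. For $i=h$, the expected number of children is at most $1+N\cdot N^{-(h-1)/h}$. Lemma 3.2 now gives expected time $O(hkN^{1/h})$.

All stored data is determined by the current contents and the hash function, which gives strong history independence. ∎

The loss at each scale comes from serving both guarantees at once.

**Corollary 3.4.** *Either of the bounds $d(x)\le\log 1/f(x)+2$ and $d(x)\le\log n+1$, on its own, can be maintained with strong history independence in $O(\log^2N)$ expected time per operation.*

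*Proof.* Take $h=\lfloor\log N\rfloor$, ignore thresholds, and set every $s_Y=1$. The final length is less than $2\sum_x\hat w(x)$. Apply (1), using the given weights for the first bound and unit weights for the second. ∎

## 4 Nesting Is Necessary

We now show that every binary search tree pays at every scale. The *cost* of an operation is the number of keys whose left or right child it changes. All other work is free, and history independence is not required.

**Theorem 4.1.** *Let $h\ge1$ be an integer and let $0<\eta\le1$. Suppose that a possibly randomized structure has overhead $(a,b)$, where*
$$2^{-(a+2)/h}+2^{-(b+2)/h}\ge1+\eta.$$
*Then some fixed sequence of operations, starting from the empty collection, has expected cost $\Omega(\eta^5h^{-2}N^{1/h})$ per operation. The hidden constant is absolute.*

The proof nests the example of Section 2. At each scale, the tree must divide its room between a few heavy pieces and many light ones. Consistency needs a large share for the former and robustness needs a large share for the latter. Later joins decide which need matters, and by then there are too many divisions to revise. The timing of our operations follows the chronogram idea of Fredman and Saks [9].

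**The sequence.** Set
$$D=\lceil8/\eta\rceil,\qquad M=hD,\qquad B=\big\lfloor(N/2)^{1/h}/(DM)\big\rfloor,\qquad F=BDM.$$
If $B<2$, the claimed bound is a constant and follows from joining two keys. So assume $B\ge2$.

We use $2F^h\le N$ keys. A level-$0$ *range* consists of two consecutive keys, and a level-$i$ range consists of $F$ consecutive level-$(i-1)$ ranges. Those $F$ ranges are divided, in order, into $B$ *rows*. Each row has $D$ *slots*, and each slot has $M$ ranges.

To *build level $i$*, we first color the level-$i$ ranges. Within each slot we use an independent, uniformly random cyclic shift of $0,\dots,M-1$. The single level-$h$ range gets a uniformly random color $\theta$. We then form one dictionary in each range. We call it a *piece*, and it takes the color $\chi$ of its range.

- For $i=0$, create the two keys with weight $K^\chi$, where $K=D^{h+1}$, and join them. We call this piece a *pair*.
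- For $i\ge1$, choose one slot in each row, independently and uniformly. Take its piece of color $\chi$, the *hot* piece. From each of the other $D-1$ slots of the row, take the piece of color $\chi-1\bmod M$, a *cold* piece. These $D$ pieces form a level-$i$ *group*. Join all $BD$ chosen pieces.

Phase$(i)$ builds level $i$ with fresh randomness, runs Phase$(i+1)$ exactly $F$ times if $i<h$, and then undoes its own joins by splits. The whole sequence builds level $0$ and runs Phase$(1)$.

Level $0$ takes $3F^h$ operations. Phase$(i)$ is executed $F^{i-1}$ times, and each execution performs at most $2BDF^{h-i}$ operations of its own. The sequence thus has a fixed length of at most $3F^h+2hF^h/M\le4F^h$. Let $t$ be its expected cost per operation. By averaging, it suffices to bound $t$ from below.

**Two walks.** Choose one execution of Phase$(h)$ uniformly at random. For $1\le j\le h$, let $s_j$ be the starting time of the execution of Phase$(j)$ that contains it. Let $s_{h+1}$ be the time when it finishes building its piece $X_h$, and let $T$ be the tree of $X_h$ at that time.

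Let $\mathcal H_j$ consist of the choice of execution, all of the structure's coins, and the random choices made by the sequence before time $s_{j+1}$. At that time the level-$j$ pieces are separate dictionaries.

We walk down from $X_h$ to a pair $X_0$. At $X_i$ we choose one of its $B$ groups, $G_i$, uniformly. The *hot walk* takes $X_{i-1}$ to be the hot piece of $G_i$. The *cold walk* takes a uniformly random cold piece of $G_i$.

**Lemma 4.2.** *For either walk and $1\le j\le h$, conditioned on $\mathcal H_j$, the piece $X_j$ is uniform among the $F^{h-j}$ level-$j$ pieces.*

*Proof.* The case $j=h$ is trivial. For $j<h$, the position of $X_j$ is given by a row, a slot, and a place in that slot for each step from $X_i$ to $X_{i-1}$, where $i=h,\dots,j+1$. The color of $X_{i-1}$ is $\theta$ on the hot walk and $\theta-(h-i+1)\bmod M$ on the cold walk.

Condition on $\mathcal H_j$ and $\theta$, and reveal these coordinates in order. Each row is uniform by the walk's choice. Each slot is uniform because the hot slot is. For $i-1>j$, the place is uniform because the slot's cyclic shift is fresh. So all coordinates but the last are jointly uniform and independent of $\theta$.

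For the last coordinate, the shift is fixed by $\mathcal H_j$. The place is then a bijective function of $\theta$, which is uniform. ∎

Give each pair in a tree the *mass* $q=2^{-1-d}$, where $d$ is the larger depth of its two keys. The external leaf between those keys has depth $d+1$, so the masses in a tree sum to at most $1$. Extend $q$ additively to pieces and groups, and define the *hot share* of a group by
$$\lambda(G)=q(\text{hot piece of }G)/q(G).$$
Masses are measured in $T$ unless we say otherwise.

**Lemma 4.3.** *For each $1\le i\le h$,* $\ \mathbb E_{\rm hot}\,\lambda(G_i)\le\mathbb E_{\rm cold}\,\lambda(G_i)+48tDM/B$.

*Proof.* Let $\lambda^0(G)$ be the hot share of a level-$i$ group $G$ at time $s_{i+1}$. It is determined by $\mathcal H_i$. By Lemma 4.2, given $\mathcal H_i$, the group $G_i$ is uniform among all level-$i$ groups on both walks. So $\lambda^0(G_i)$ has the same expectation on both. It remains to show that, on each walk, $\lambda(G_i)\ne\lambda^0(G_i)$ with probability at most $24tDM/B$.

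Let $\Sigma(G)$ be the smallest connected subgraph containing the keys of $G$ in its tree at time $s_{i+1}$. Say that an operation *spoils* $G$ if it changes a child of a key in $\Sigma(G)$. If no operation in $[s_{i+1},s_{h+1})$ spoils $G$, then the depth differences within $G$ are preserved, and so is its hot share.

Each key $v$ lies in $\Sigma(G)$ for at most three level-$i$ groups $G$. To see this, note that $G$ is contiguous in its dictionary, so the top node of $\Sigma(G)$ belongs to $G$. If $v\in\Sigma(G)\setminus G$, the subtree of $v$ therefore contains some but not all of $G$. Then $G$ contains the key just before or just after that subtree. This allows two groups besides the one containing $v$.

Now fix $j$ with $i<j\le h$. The interval $[s_j,s_{j+1})$ lies in a uniformly chosen one of the $F^{j-1}$ disjoint executions of Phase$(j)$. Its expected cost is thus at most $4tF^{h-j+1}$, and it spoils at most $12tF^{h-j+1}$ level-$i$ groups in expectation.

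These groups are determined by $\mathcal H_j$. Given $\mathcal H_j$, any particular level-$i$ group equals $G_i$ with probability at most $F^{-(h-j)}B^{-(j-i+1)}$. This follows from Lemma 4.2 and the walk's choices of groups at levels $j,\dots,i$. So $G_i$ is spoiled with probability at most
$$\sum_{j>i}12tF\,B^{-(j-i+1)}\le24tF/B^2=24tDM/B.\qquad∎$$

*Proof of Theorem 4.1.* Let $\mathcal E$ be the event $\theta\ge h$, which fails with probability $h/M=1/D$. Define
$$p=\frac1h\sum_{i=1}^h\mathbb E_{\rm hot}[\lambda(G_i)\mid\mathcal E],\qquad p'=\frac1h\sum_{i=1}^h\mathbb E_{\rm cold}[1-\lambda(G_i)\mid\mathcal E].$$
Conditioning on $\mathcal E$ changes the mean of a $[0,1]$-valued variable by at most $1/D$. Lemma 4.3 therefore gives
$$p+p'\le1+2/D+48tDM/B.\tag{3}$$

On either walk, $q(X_h)\le1$ implies
$$q(X_0)\le\prod_{i=1}^h\frac{q(G_i)}{q(X_i)}\cdot\frac{q(X_{i-1})}{q(G_i)}.$$
Condition on the sequence and on $T$. Given $X_i$, the first ratio has mean $1/B$. Given $G_i$, the second equals $\lambda(G_i)$ on the hot walk and has mean $(1-\lambda(G_i))/(D-1)$ on the cold walk. By concavity of the logarithm,
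$$\mathbb E_{\rm hot}[\log q(X_0)\mid\mathcal E]\le h\log\frac pB,\qquad\mathbb E_{\rm cold}[\log q(X_0)\mid\mathcal E]\le h\log\frac{p'}{B(D-1)}.\tag{4}$$

The piece $X_h$ has $n=2(BD)^h$ keys. On $\mathcal E$, no color inside it wraps around modulo $M$. So the $2B^h$ keys that the hot walk can reach have weight $K^\theta$, and all others have weight at most $K^{\theta-1}$. It follows that $W\le2B^hK^\theta(1+1/D)$.

Consistency on the hot walk and robustness on the cold walk now give, respectively,
$$q(X_0)\ge\frac{2^{-a-2}}{B^h(1+1/D)}\qquad\text{and}\qquad q(X_0)\ge\frac{2^{-b-2}}{(BD)^h}.$$
Comparing with (4) yields $p\ge2^{-(a+2)/h}-1/D$ and $p'\ge2^{-(b+2)/h}-1/D$. By (3) and the hypothesis,
$$48tDM/B\ge\eta-4/D\ge\eta/2.$$
Since $B\ge N^{1/h}/(4DM)$ and $DM=O(h/\eta^2)$, the theorem follows. ∎

### 4.1 Consequences

**Corollary 4.4.**

1. *For integers $3\le h\le\log N$, overhead $1.272h+2$ is achievable in $O(h^2N^{1/h})$ expected time, while overhead $h-3$ requires expected amortized cost $\Omega(N^{1/h}/h^7)$.*
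2. *For every fixed $C\ge3$, the least overhead achievable at expected amortized cost $O(\log^CN)$ is $\Theta(\log N/\log\log N)$.*
3. *At that cost, $a=O(1)$ forces $b=\Omega(\log N)$, and vice versa.*

*Proof.* For (1), combine Theorems 3.3 and 4.1, using $2\cdot2^{-(h-1)/h}\ge1+1/(2h)$.

For (2), the upper bound takes $h=\lceil\log N/\log\log N\rceil$. The lower bound takes $h=\lfloor\log N/((C+8)\log\log N)\rfloor$, for which $N^{1/h}/h^7\ge\log^{C+1}N$.

For (3), use the latter $h$ and suppose that $b+2\le\frac12h\log h$. The sum in Theorem 4.1 is then at least $1-(a+2)/h+h^{-1/2}$, which exceeds $1+1/h$ for large $N$. The cost would be $\Omega(\log^{C+1}N)$. So $b+2>\frac12h\log h=\Omega(\log N)$. The other direction is symmetric. ∎

Part (2) also holds when the depth bounds are required only in expectation, as is usual for treaps. In that case, give each pair the mass $2^{-d}$, where $d$ is the depth of its first key. Each depth contributes total mass at most $1$, and all depths from $\log N$ onward together contribute at most $1$. So $q(X_h)\le\log N+2$, and the same proof applies with $a$ and $b$ increased by $\log(\log N+2)$.

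The lower bound uses the fact that each key has one node. A generalization of pairing avoids it, which shows that replication is strictly more powerful.

**Theorem 4.5.** *If a key may be represented by several nodes, and trees may share subtrees, then overhead $4$ is achievable with strong history independence in $O(\log^2N\log\log N)$ expected time. A search is still an ordinary descent in a binary search tree.*

*Proof.* Use the blocks of Section 3 with $h=\lfloor\log N\rfloor$. Each $i$-block $X$ now keeps one layout for every power of two $\tau$ with $1/(2k)\le\tau n_X/W_X\le2k$. We maintain
$$|I(x)|\ge\max\{\hat w(x),\tau\},\qquad L_X\le\gamma_i(W_X+\tau n_X),\qquad\text{where }\gamma_i=2(1+1/k)^{3i}.$$
A $0$-block uses $L=\max\{\hat w(x),\tau\}$ and $\sigma=L/k$.

To assemble $X$ for $\tau$, take each child's layout for $\tau$ if it has one. If $\tau$ is below the range kept by $Y$, take the layout with the smallest threshold $\tau_0$, which satisfies $\tau_0n_Y\le W_Y/k$. If $\tau$ is above that range, take the layout with the largest threshold $\tau_1$, which satisfies $W_Y\le\tau_1n_Y/k$, and stretch it by $\tau/\tau_1$. In every case the length is at most $(1+1/k)\gamma_{i-1}(W_Y+\tau n_Y)$. Steps 3 and 4 of Definition 3.1 then give the invariant.

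We apply Lemma 3.2 to fresh copies of the exposed nodes and share the remaining subtrees. Each block has $O(\log k)$ layouts, which gives the time bound. Searches use the $h$-block's layout with $\tau n/W\in[1/\sqrt2,\sqrt2)$. By (1), the overhead is at most $\log\big(2e(1+\sqrt2)\big)<4$. ∎

## 5 Lifting: Obtaining Logarithmic Time

We return to a single search tree and allow a constant factor in its depth. We use a treap as scaffolding and replace each of its heavy paths by biased trees. This idea goes back to Sleator and Tarjan [20]. The reduction to the prefixes of a weighted sequence comes from the balancing of static grammars [10, 11].

Our new ingredient builds those prefix trees online, in constant expected time per key, while keeping recent keys shallow. It combines binary-counter merging [4] with rotation to the root [1]. Brodal *et al.* [7] obtain constant-time joins for unweighted lists, without splits.

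**Lemma 5.1.** *Let keys $y_1<y_2<\cdots$ have positive weights $u_1,u_2,\dots$, and let $U_m=u_1+\dots+u_m$. There are search trees $S_m$ on $y_1,\dots,y_m$, determined by $u_1,\dots,u_m$ and a random seed, with the following properties.*

1. *The depth of $y_j$ is always at most $16\log(U_m/u_j)+4$.*
2. *The largest depth $\Delta_j$ among $y_j,\dots,y_m$ satisfies $\mathbb E\,2^{\Delta_j/8}\le4(m-j+1)$.*
3. *$S_{m-1}$ can be changed into $S_m$ in $O(1)$ expected time.*

*Proof.* The seed $z$ is an infinite random bit string, read as a binary number from its least significant bit. We inspect only low-order bits. Let $m_i$ be the largest $j\in[1,m]$ such that $2^i$ divides $j+z$, or $0$ if there is none.

*Chunk $i$* consists of the keys $y_j$ with $m_{i+1}<j\le m_i$. We store a chunk with its first key as the root and its other keys in a right subtree of at most $i$ levels. Starting from the empty tree, we form $S_m$ by running one *stage* for each $i$ with $m_i>0$, in decreasing order of $i$.

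- **Enter.** If chunk $i$ is nonempty, make the current tree the left subtree of its first key.
- **Lift.** If $i\in\{1,2,4,\dots\}$, let $H_i=\{y_j:j\le m_i,\ u_j\ge2^{-i/2}U_{m_i}\}$. Rotate the median of $H_i$ to the root, and recurse in both subtrees with the remaining keys of $H_i$.

Rotating a key to the root gives every other key at most one new ancestor. Since $|H_i|\le2^{i/2}$, a lift puts $H_i$ at depth at most $i/2$ and increases any depth by at most $\lfloor i/2\rfloor+1\le i$.

Consider a key that enters or is lifted at stage $i$. It starts at depth at most $i$. Later entries add at most $i$, and later lifts add at most $2i$. Therefore:

$(\ast)$ A key that enters or is lifted at stage $i$ has depth at most $4i$ from then on.

For (1), take the least $i\in\{1,2,4,\dots\}$ with $i\ge2\log(U_m/u_j)$. If $j\le m_i$, then $y_j\in H_i$. Otherwise $y_j$ enters at a stage below $i$. As $i\le4\log(U_m/u_j)+1$, the claim follows from $(\ast)$.

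For (2), let $y_j$ enter at stage $e$. Later keys enter at stages at most $e$, so $\Delta_j\le4e$. We have $e\ge i$ only if $2^i$ divides one of $j+z,\dots,m+z$. This has probability at most $(m-j+1)2^{-i}$. Hence
$$\mathbb E\,2^{e/2}\le(m-j+1)\sum_{i\ge0}2^{-i/2}\le4(m-j+1).$$

For (3), each stage logs its writes, and each node stores the largest $u_j$ in its subtree. Let $2^\nu$ be the largest power of two dividing $m+z$. The stages above $\nu$ are the same for $m-1$ and $m$. We undo stages $0,\dots,\nu$, and merge $y_m$ with the nonempty chunks among $0,\dots,\nu-1$, in that order, to form chunk $\nu$. Then we run stages $\nu,\dots,0$.

One merge takes $O(1)$ time and adds at most one level. It keeps the root of the left chunk. The root of the right chunk becomes its right child and takes the two old right subtrees as its own children.

It remains to bound the cost of a lift. A key $y_j\in H_i$ either has $j\le m_{2i}$, and so belongs to $H_{2i}$, or entered at a stage below $2i$. By $(\ast)$, its depth is at most $8i$. Using the stored maxima, we can find and lift $H_i$ in $O(i2^{i/2})$ time, and undoing a lift costs no more. Since $\Pr[\nu\ge i]=2^{-i}$, the expected total is $\sum_i2^{-i}\,O((i+1)2^{i/2})=O(1)$. ∎

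**Theorem 5.2.** *For arbitrary positive weights, there is a strongly history independent structure in which $d(x)=O(1+\log1/f(x))$ always, and each tree has height $O(\log n)$ with high probability in $n$. It uses linear expected space. An operation on dictionaries with $n$ keys in total takes $O(\log n)$ expected time.*

*Proof.* Keep an auxiliary unweighted treap with hashed priorities. We use two standard facts [19]. Its height is $O(\log n)$ in expectation and with high probability. A split or join changes the subtrees only of nodes on at most two paths that start at roots.

For a treap node $v$, let $W_v$ be the weight of its subtree. Call its child of larger subtree weight *heavy*, breaking ties to the left. We define a search tree $T_v$ on the keys of the subtree of $v$. Searches use the tree of the treap's root.

Follow heavy children from $v$ to a leaf $\ell$. Let $y_1<\dots<y_m$ be the keys on this path that exceed $\ell$. They occur in this order from the bottom up. Let $R_j$ be the right subtree of $y_j$ in the treap, so that $w(R_j)\le W_v/2$. Put
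$$o_0=0,\qquad o_j=w(y_j)+w(R_j),\qquad u_j=o_{j-1}+o_j.$$
The root of $T_v$ is $\ell$. Its right subtree is the tree $S_m$ of Lemma 5.1, with the recursively defined tree of each $R_j$ attached at the external leaf just after $y_j$. Its left subtree is symmetric. Each seed is a hash of $\ell$ and the side.

*Consistency.* The tree of $R_j$ hangs from $y_j$ or $y_{j+1}$. Both have $u$-weight at least $o_j$, and $U_m\le2W_v$. By Lemma 5.1(1), the key $y_j$ and the root of the tree of $R_j$ have depth at most $16\log(W_v/o_j)+22$ in $T_v$. For nonempty $R_j$, this is at most $38\log(W_v/w(R_j))$. These bounds telescope along the recursion and give $d(x)\le38\log1/f(x)+22$.

*Robustness.* Fix the treap, and let $x$ have depth $\delta$ in it. The heavy paths cut the path to $x$ into segments with $g_1,g_2,\dots$ nodes, where $\sum g_i=\delta+1$. A segment with $g$ nodes that ends at $y_j$ has $m-j+1\le g$ and contributes at most $2+\Delta_j$ to $d(x)$. A segment that ends at a leaf contributes nothing. The segments use independent seeds, so
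$$\mathbb E\,2^{d(x)/8}\le\prod_i2^{1/4}\cdot4g_i\le5^{\delta+1}.$$
Markov's inequality, a union bound over the keys, and the treap's height bound give height $O(\log n)$ with high probability.

*Updates.* For a non-leaf $v$, the tree $T_v$ is obtained from the tree of its heavy child by one append as in Lemma 5.1(3). The key $v$ enters as a one-key chunk that carries the tree of its other child. Merges and rotations treat attached trees as external leaves. We store at $v$ a log of all writes made by this append.

To split or join, undo the appends on the affected treap paths from the top down. This leaves exactly the trees of the unaffected subtrees, because appends in disjoint subtrees touch disjoint data. Then update the treap and perform the new appends from the bottom up. Given the treap, each append and each log has constant expected cost. This proves the time and space bounds.

The result, including all logs, is exactly what a bottom-up construction from the current contents would produce. The structure is therefore strongly history independent. ∎

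## 6 Conclusion

We determined, up to a constant factor, the price of keeping one search tree consistent and robust under split and join. Time about $N^{1/h}$ costs between $h-3$ and $1.272h+2$ extra levels. The upper bound is strongly history independent, while the lower bound applies to all binary search trees. So this privacy guarantee does not change the order of the overhead.

The exact loss per scale, between $1$ and $\log(1+\sqrt2)$, remains open. The excess in our construction comes from rounding thresholds to powers of two. Our results are theoretical, and we have not optimized the constants in Theorem 5.2. A link-cut tree would also need split and join costs that telescope across paths, which we have not shown. Finally, one could ask how the overhead falls when each key may have two nodes, or any other fixed number.

## A History Independence

The *state* of our collection consists of its keys, their weights, and their partition into dictionaries. As in [14], the current predictions are part of the state.

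**Definition A.1 (Strong History Independence [15, 18]).** Consider any two operation sequences with marked observation times, such that the states at corresponding times agree. A structure is *strongly history independent* if the memory contents at those times have the same joint distribution for both sequences.

It suffices that memory be a function of the state and of randomness fixed at initialization. Our proofs establish this for the stored records. We place those records in memory by the method of [5, 6].

Name each dictionary by its smallest key, each block by its first key and level, and each constant-size record by its owning key or block and an index. Pointers hold these names. Store the records in the hash table of Blelloch and Golovin [5]. When at most half full, that table takes $O(1)$ expected time per operation, and its memory is determined by its contents, capacity, and hash function.

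With $m\geq1$ records, use capacity $2^{\lceil\log m+\xi\rceil+1}$, where $\xi\in[0,1)$ is chosen uniformly at initialization. Adding or removing a record changes the capacity with probability $O(1/m)$, so rebuilding adds $O(1)$ expected time per record. The table uses randomness independent of the trees, and scratch space is erased after each operation. All stated expected time bounds are preserved.
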